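# Dividing the Score by the Information: Minimax Sequential Feature Screening without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative sequential lasso (ISLasso) of Zhang, Wang, Zhang and Zhang ranks features by score divided by information. Its predecessors rank by the score itself, or by the score divided by the square root of the information. We ask which power is right. For generalized linear models with Gaussian features, bounded sparsity and random coefficients, we determine the order of the worst-case selection error under the irrepresentable condition alone. The ISLasso power is the only one that attains the minimax rate $\sqrt{\ln p/n}$ for every irrepresentable constant below one. It needs no eigenvalue condition, whereas the two classical powers are not uniformly consistent. For linear models with deterministic design and growing sparsity $s$, one extra check before stopping attains the minimax rate $s\sqrt{\ln p/n}$. Without the check, ISLasso can need superpolynomially many observations in $s$.

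**Keywords** Collinearity, generalized linear model, irrepresentable condition, minimax rate, sequential lasso, variable screening.

## 1 Introduction

When the features far outnumber the observations, as in gene expression studies, the relevant features are often strongly correlated with one another. One representative of each correlated group may suffice for prediction. Identifying the true model requires all of them, and most selection theory avoids this difficulty by bounding an eigenvalue away from zero.

We observe independent pairs $(y_k,x_k)$, $1\le k\le n$, with $x_k\in\mathbb R^p$, from a generalized linear model (GLM) with mean function $\mu=b'$ and log-likelihood

$$l_n(\beta)=n^{-1}\sum_{k=1}^n\{y_k\theta_k-b(\theta_k)\},\qquad \theta_k=x_k^{\mathrm T}\beta .$$

Let $T_0$ be the support of $\beta$, let $s_0=|T_0|$, and put $\delta_n=\sqrt{\ln p/n}$.

A sequential procedure computes a score $U_j$ and a partial information $I_j$ for each unselected feature. The sequential lasso [2], like orthogonal matching pursuit, adds the feature with the largest $|U_j|$. Forward regression [3] uses $|U_j|/I_j^{1/2}$. Zhang et al. [1] start from the sequential lasso, but their ISLasso algorithm uses $|U_j|/I_j$. These are the cases $q=0,1,2$ of the index $|U_j|/I_j^{q/2}$. Does this change of exponent matter, and is there a best $q$?

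Tropp [4] proved noiseless recovery under the uniform irrepresentable condition for $q=0$, and Soussen et al. [5] proved it for $q=1$. The corresponding guarantees with noise, for greedy selection [6, 7] and for the Lasso [8, 9], deteriorate with the smallest eigenvalue of the Gram matrix of the relevant features. The consistency theorem of [1] also assumes eigenvalue bounds. Fitted coefficients were used for screening by Cho and Fryzlewicz [10] and Barut et al. [11], under conditions that exclude strong collinearity. The elastic net can tolerate collinearity under a modified irrepresentable condition [12]. Other methods cluster the features [13] or add the correlated neighbours of each selected one [14]. Random coefficients were used to exclude exceptional signals in [15, 16].

We show that the exponent decides whether an eigenvalue condition is needed. For $0\le q\le2$ and bounded sparsity, the worst-case error probability over Gaussian irrepresentable designs is of exact order

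$$\min\{1,\ \delta_n\,n^{1-q/2}\}.\tag{1}$$

No method improves on the case $q=2$. Every $q>2$ fails once the irrepresentable constant exceeds an explicit sharp threshold $\rho_q<1$. The main difficulty is that a nearly collinear relevant feature need not be statistically significant. We therefore bound the probability that its score is very small, in place of showing that the score is large.

Section 2 defines the procedures. Section 3 proves the upper bounds, including the one for growing sparsity. Section 4 proves the lower bounds on four designs, and Section 5 concludes.

## 2 Feature Screening Procedure

Let $X_j$ be the $j$th column of the design $\boldsymbol X$, and let $\boldsymbol X(T)$ contain the columns in $T$. Let $\widehat\beta(T)$ be the maximum likelihood estimate in the model $T$. Put

$$r_T=Y-\mu(\boldsymbol X(T)\widehat\beta(T)),\qquad W_T=\operatorname{diag}\,b''(\boldsymbol X(T)\widehat\beta(T)).$$

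For $j\notin T$ and $q\ge0$, define

$$U_j=\frac{X_j^{\mathrm T}r_T}{n},\qquad I_j=\min_v\frac{\|W_T^{1/2}(X_j-\boldsymbol X(T)v)\|^2}{n},\qquad \eta_q(T,j)=\frac{|U_j|}{I_j^{q/2}}.$$

**Proposition 2.1** *Expand $l_n$ to second order at $\widehat\beta(T)$. Fix $\beta_j=t$, keep the other coefficients outside $T$ at zero, and maximize over $\beta(T)$. The maximum is $l_n(\widehat\beta(T))+U_jt-I_jt^2/2$.*

*Proof* The score vanishes on $T$, so the linear term is $U_jt$. Optimizing the quadratic term is the minimization that defines $I_j$. ∎

Thus $\eta_0$ is the lasso penalty at which $j$ would enter, $\eta_1^2/2$ is the gain in the quadratic approximation, and $\eta_2$ is the size of the Newton coefficient. The last is the index in Proposition 2.2 and display (12) of [1], evaluated at the converged fit. We place the weight matrices as Proposition 2.1 above dictates; in the linear model this agrees with the formula printed in [1].

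The procedure with exponent $q$ and threshold $\tau$ is as follows.

**Step 0** Set $T=\emptyset$.

**Step 1** If $\max_{j\notin T}\eta_q(T,j)>\tau$, add a maximizer to $T$ and repeat Step 1.

**Step 2** Return $\widehat T=T$.

A run in which a required quantity is undefined counts as an error. We write $T_1\subset T_2\subset\cdots$ for the path obtained by never stopping. Our lower bounds for these procedures concern the event $T_{s_0}\ne T_0$, so they apply to every stopping rule, including the extended BIC used in [1].

## 3 Theoretical Properties

For a correlation matrix $\Sigma$, write

$$a_j(T)=\Sigma_{TT}^{-1}\Sigma_{Tj},\qquad d_j(T)^2=1-\Sigma_{jT}\Sigma_{TT}^{-1}\Sigma_{Tj}.$$

Let $a_{ji}$ denote the entries of $a_j(T_0)$. We use the following conditions.

**C1** $b''>0$ and $|b'''|\le b''$ on $\mathbb R$.

**C2** The $x_k$ are independent $N(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix.

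**C3** $1\le s_0\le s$ and $\max_{j\notin T_0}\|a_j(T_0)\|_1\le\rho$, where $0\le\rho<1$.

**C4** $\beta(T_0)$ is uniform on $[-1,1]^{s_0}$, independently of the design.

Condition C1 covers linear, logistic and Poisson regression. Condition C3 is the uniform irrepresentable condition. It places no restriction on $\Sigma_{T_0T_0}$. Some assumption on the coefficients is needed, since two almost equal features with opposite coefficients leave almost no signal. Theorem 3.4(ii) gives a version for fixed coefficients.

Under C2, the positive constants $c,C$ may depend on $b,s,\rho,q$, but never on $n,p,\Sigma$ or $\beta$.

Let $f(u)=(1-u^2)^{q/2}$ on $[0,1]$. Set $\rho_q=1$ for $q\le2$. For $q>2$, set

$$u_0=\frac1{q-1},\qquad m_q=\frac{f(u_0)}{1-u_0},\qquad \rho_q=\min_{u_0\le u\le1}\Big\{u+\frac{f(u)}{m_q}\Big\}.\tag{2}$$

The function $f(u)/(1-u)$ has its unique maximum at $u_0$. Hence $\rho_q<1$, and the minimum in (2) is attained in $(u_0,1)$. For example, $\rho_4\approx0.909$.

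**Proposition 3.1** *Assume C3 with $\rho<\rho_q$. For $T\subset T_0$ and $j\notin T_0$,*

$$d_j(T)^2\ge1-\rho^2,\qquad \sum_{i\in T_0\setminus T}|a_{ji}|\,d_i(T)^q\le\frac{\rho}{\rho_q}\,d_j(T)^q.\tag{3}$$

*Proof* Regard the features as unit vectors. Let $R_i=(1-d_i(T)^2)^{1/2}$ be the length of the projection of feature $i$ on the span of $T$. Projecting feature $j$ first on $T_0$ and then on $T$ gives

$$R_j\le u:=\sum_{i\in T_0}|a_{ji}|R_i\le\rho .$$

This proves the first claim. Let $S$ be the sum in (3). Since $f(u)\le f(R_j)=d_j(T)^q$, it suffices to show $S\le(\rho/\rho_q)f(u)$.

We have $f''(v)=q(1-v^2)^{q/2-2}\{(q-1)v^2-1\}$. For $q\le2$, put $F=f$. For $q>2$, let $F$ equal $f$ on $[0,u_0]$ and its tangent $m_q(1-v)$ on $[u_0,1]$. In both cases $F$ is concave, $F\ge f$ and $F(0)=1$. Jensen's inequality, with weight $1-\|a_j(T_0)\|_1$ at zero, gives $F(u)\ge S+1-\rho$.

If $F(u)=f(u)$, it follows that $S\le\rho f(u)$. Otherwise $q>2$ and $u>u_0$, and

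$$S\le m_q\sum_{i\in T_0}|a_{ji}|(1-R_i)\le m_q(\rho-u)\le\frac\rho{\rho_q}m_q(\rho_q-u)\le\frac\rho{\rho_q}f(u).\qquad∎$$

In the next two lemmas, assume C1 and C2. Fix $\beta$ such that $\theta=x^{\mathrm T}\beta$ has variance at most $s^2$. Fix $T$ with $|T|\le s$, and $j\notin T$.

The residual of the $j$th feature after population regression on $x(T)$ is $d_je$, where $d_j=d_j(T)$ and $e\sim N(0,1)$ is independent of $x(T)$. Let $E\in\mathbb R^n$ hold the sample values of $e$. Since $\boldsymbol X(T)^{\mathrm T}r_T=0$, we can write

$$U_j=d_jV_j,\quad V_j=E^{\mathrm T}r_T/n,\quad I_j=d_j^2J_j.$$

Put $\xi_j=\xi_j(T)=\operatorname{Cov}(e,\theta)/d_j$. This is the coefficient of feature $j$ in the population regression of $\theta$ on $T\cup\{j\}$. It equals $\beta_j$ plus a linear combination of the other coefficients. Finally, let $\kappa=\mathbb E\,b''(\theta)\in[c,C]$ and

$$D(\theta,\phi)=b(\phi)-b(\theta)-\mu(\theta)(\phi-\theta)\ge0.$$

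**Lemma 3.2** *There is an event $G_T$, determined by $(\boldsymbol X(T),Y)$ and of probability at least $1-C/n$, on which $\widehat\beta(T)$ exists and*

$$cn\le\|r_T\|^2\le Cn,\qquad \|r_T\|_4^4\le Cn,\qquad \operatorname{tr}W_T^2\le Cn.\tag{4}$$

*Moreover,*

$$\mathbb E\big[(V_j-\kappa d_j\xi_j)^2;\,G_T\big]\le C/n.\tag{5}$$

*On $G_T$ there is a random $w_T\in[c,C]$, not depending on $j$, such that for each fixed $\nu\in(0,1)$,*

$$P(J_j<(1-\nu)w_T,\,G_T)\le C_\nu e^{-c_\nu n},\qquad P(J_j>(1+\nu)w_T,\,G_T)\le C_\nu/n.\tag{6}$$

*Proof* Condition C1 gives

$$b''(\theta+v)\le e^{|v|}b''(\theta).\tag{7}$$

So $b$ and its first three derivatives grow at most exponentially. Given $\theta$, the cumulant generating function of $y-\mu(\theta)$ is at most $2t^2b''(\theta)$ for $|t|\le1$. Hence $y$ has bounded moments of every order.

Put $g=\Sigma_{TT}^{-1/2}x(T)$ and write the working predictor as $g^{\mathrm T}\gamma$. This removes the conditioning of $\Sigma_{TT}$ from the problem. Let $\mathbb P_n$ denote the sample mean. We use the standard bound

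$$\mathbb E\sup_{\|\gamma\|\le B}|\mathbb P_nh_\gamma-\mathbb Eh_\gamma|^2\le C/n,\tag{8}$$

valid in bounded dimension when $\sup_{\|\gamma\|\le B}(|h_\gamma|+\|\nabla_\gamma h_\gamma\|)$ has bounded second moment [17, Theorem 2.14.1]. Every function to which we apply (8) meets this condition.

The expected log-likelihood is a constant minus $\mathbb E D(\theta,g^{\mathrm T}\gamma)$, and $\mathbb ED(\theta,0)\le C$. By convexity and (7), $D(\theta,\phi)\ge c(|\phi|-2s)$ when $|\theta|\le2s$ and $|\phi|\ge2s+1$. If $\|\gamma\|=B$, then $|\theta|\le2s$ and $|g^{\mathrm T}\gamma|\ge B/2$ with probability at least $1/2$. So for a large constant $B$, the expected log-likelihood on this sphere is at least one below its value at zero.

By (8) and concavity, the maximizer $\widehat\gamma$ exists and $\|\widehat\gamma\|\le B$ with probability at least $1-C/n$. Also $\mathbb E(y-\mu(g^{\mathrm T}\gamma))^2\ge\kappa$ for every $\gamma$, so (8) gives (4) with probability at least $1-C/n$. Let $G_T$ be the intersection of these events.

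Stein's identity gives $\mathbb E[e\{y-\mu(g^{\mathrm T}\gamma)\}]=\kappa d_j\xi_j$ for every $\gamma$. Hence (8) proves (5).

Let $w(\gamma)=\mathbb Eb''(g^{\mathrm T}\gamma)$ and $w_T=w(\widehat\gamma)$. The second part of (6) follows from $J_j\le\mathbb P_nb''(g^{\mathrm T}\widehat\gamma)e^2$ and (8).

For the first part, consider $h_{\gamma,z}=b''(g^{\mathrm T}\gamma)\{z^{\mathrm T}(g,e)\}^2$ with $\|\gamma\|\le B$ and $\|z\|=1$. Its mean is at least $c$. Truncating at a large constant value of $\|(g,e)\|$ loses at most a fraction $\nu/2$ of the mean. The truncated functions are bounded and Lipschitz in $(\gamma,z)$. Hoeffding's inequality on a finite net then gives $\mathbb P_nh_{\gamma,z}\ge(1-\nu)\mathbb Eh_{\gamma,z}$ for all $(\gamma,z)$, except with probability $C_\nu e^{-c_\nu n}$. The claim follows by homogeneity, because $\mathbb E[b''(g^{\mathrm T}\gamma)(e-v^{\mathrm T}g)^2]\ge w(\gamma)$ for all $v$. ∎

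The next lemma controls the score below the noise level $n^{-1/2}$, even for a discrete response.

**Lemma 3.3** *For $t>0$ and $t_n=\max(t,n^{-1/2})$,*

$$P(|V_j|\le t,\ G_T)\le C\,\frac{t\,t_n}{t_n^2+d_j^2\xi_j^2}+\frac Cn .$$

*Proof* Put $\alpha=d_j\xi_j$, so that $|\alpha|\le s$. For $t\ge n^{-1/2}$ we have

$$P(|V_j|\le t,\ G_T)\le Ct^2/(t^2+\alpha^2).\tag{9}$$

This is trivial if $\kappa|\alpha|\le2t$. Otherwise it follows from (5) and Chebyshev's inequality.

Now let $t<n^{-1/2}$. Write $\theta=\theta'+\alpha e$, so that $e$ is independent of $(x(T),\theta')$. On $G_T$, put $u=r_T/\|r_T\|$ and decompose $E=E^\perp+\zeta u$ orthogonally. Then $V_j=\zeta\|r_T\|/n$.

Let $\mathcal F$ be generated by $\boldsymbol X(T)$, $Y$, $(\theta_k')_{k\le n}$ and $E^\perp$. By Bayes' formula, $\zeta$ has conditional density $\pi=e^{-\psi}$ given $\mathcal F$, where

$$\psi''(z)=1+\alpha^2\sum_ku_k^2\,b''(\theta_k'+\alpha E_k^\perp+\alpha u_kz).$$

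On $G_T$, the event $|V_j|\le t$ forces $|\zeta|\le C_1t\sqrt n\le C_1$. Except with probability $C/n$, we have $\sum_kb''(\theta_k)^2\le Cn$, and then (4) and Cauchy–Schwarz give $\psi''(\zeta)\le C$. By (7), these facts imply the $\mathcal F$-measurable event

$$H=\{\psi''\le C_2\text{ on }[-2C_1,2C_1]\}.$$

On $H$, for $|z|,|v|\le C_1$,

$$\pi(z+v)+\pi(z-v)\ge2\{\pi(z+v)\pi(z-v)\}^{1/2}\ge c\,\pi(z).$$

Integrating in $v$ gives $\pi(z)\le CP(|\zeta|\le2C_1\mid\mathcal F)$. Therefore

$$P(|V_j|\le t,\ G_T)\le Ct\sqrt n\;P(|V_j|\le Cn^{-1/2},\ G_T)+C/n,$$

and (9) completes the proof. ∎

**Theorem 3.4** (Selection consistency) *Assume C1–C3, $q>1$, $\rho<\rho_q$ and $p\ge n$. Take $\tau=A\delta_n$, where $A=A(b,s,\rho,q)$ is a sufficiently large constant.*

(i) *Under C4, $\ P(\widehat T\ne T_0)\le C\delta_n\,n^{\max(1-q/2,\,0)}$.*

(ii) *If $q=2$, then for every fixed $\beta(T_0)\in[-1,1]^{s_0}$,*

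$$P(\widehat T\ne T_0)\le C\delta_n/\xi_*,\qquad\text{where }\ \xi_*=\min_{T\subsetneq T_0}\ \max_{i\in T_0\setminus T}|\xi_i(T)|.$$

*Proof* Since $\xi_*\le1$, we may assume that $\delta_n$ is below a small constant. Choose $\nu$ so that

$$\rho'=\frac\rho{\rho_q}\Big(\frac{1+\nu}{1-\nu}\Big)^{q/2}<1.$$

Condition on $\beta$. For $j\notin T_0$, write $X_j=\boldsymbol X(T_0)a_j(T_0)+Z_j$. The Gaussian vector $Z_j$ is independent of $(\boldsymbol X(T_0),Y)$. By Lemma 3.2 and a union bound, outside an event of probability $C/n$ the following hold for all $T\subset T_0$:

- $G_T$ occurs;
- $J_i\le(1+\nu)w_T$ for $i\in T_0\setminus T$;
- $J_j\ge(1-\nu)w_T$ and $|Z_j^{\mathrm T}r_T|/n\le C\delta_n$ for $j\notin T_0$.

Let $M(T)=\max_{i\in T_0\setminus T}\eta_q(T,i)$, with $M(T_0)=0$. Since $U_j=\sum_{i\in T_0\setminus T}a_{ji}U_i+Z_j^{\mathrm T}r_T/n$, Proposition 3.1 gives, for $A$ large,

$$\eta_q(T,j)\le\rho'M(T)+C\delta_n\le\rho'M(T)+(1-\rho')\tau\qquad(j\notin T_0).\tag{10}$$

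So the procedure adds a relevant feature when $M(T)>\tau$, and stops when $M(T)\le\tau$. It can err only if $M(T)\le\tau$ for one of the fewer than $2^s$ sets $T\subsetneq T_0$.

Fix such a $T$ and any $i\in T_0\setminus T$, and write $d=d_i(T)$. On the event above, $M(T)\le\tau$ implies $|V_i|\le t:=C\tau d^{q-1}$.

The fraction in Lemma 3.3 is at most $t\sqrt n$. As $\xi_i$ has slope one in $\beta_i$, the integral of this fraction over $\beta_i$ is at most $\pi t/d$. Averaging under C4 therefore bounds the contribution of $T$ by

$$C\tau d^{q-1}\min(\sqrt n,\,1/d)+C/n\le C\delta_n\,n^{\max(1-q/2,\,0)}.$$

This proves (i). For (ii), choose $i$ with $|\xi_i|\ge\xi_*$. The same fraction is at most $t/(2d|\xi_i|)\le C\tau/\xi_*$. ∎

If the coefficients are positive and all partial correlations among relevant features are nonnegative, then $\xi_*\ge\min_{i\in T_0}\beta_i$. So (ii) covers, for instance, equicorrelated relevant features whose correlation tends to one arbitrarily fast.

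We now allow $s$ to grow, and replace C1 and C2 by the following condition.

**C5** $Y=\boldsymbol X\beta+\varepsilon$, with $\varepsilon\sim N(0,I_n)$ independent of $\beta$. The design is deterministic, $\Sigma=\boldsymbol X^{\mathrm T}\boldsymbol X/n$ has unit diagonal, and $\boldsymbol X(T_0)$ has full column rank.

The true model is irrepresentable, so it is natural to stop only at an irrepresentable set. The *checked* procedure replaces Step 2 as follows.

**Step 2′** If $\max_{j\notin T}\|a_j(T)\|_1>\rho$, add a maximizer and return to Step 1. Otherwise return $\widehat T=T$.

**Theorem 3.5** *Assume C3 and C5. Suppose that each relevant coefficient has conditional density at most $L$ given the others. For $0\le q\le2$ and $\tau=2\delta_n/(1-\rho)^2$, the checked procedure satisfies*

$$P(\widehat T\ne T_0)\le\frac1p+\frac{4Ls_0\,\delta_n}{(1-\rho)^4}.$$

*Proof* Define $Z_j$ as before. It is now orthogonal to $\boldsymbol X(T_0)$, so $Z_j^{\mathrm T}r_T=Z_j^{\mathrm T}\varepsilon$ for all $T\subset T_0$. With probability at least $1-1/p$, all $|Z_j^{\mathrm T}\varepsilon|/n$ are at most $2\delta_n$. On this event, (3) gives $\eta_q(T,j)\le\rho M(T)+(1-\rho)\tau$ for $j\notin T_0$. So Step 1 adds only relevant features.

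For $T\subset T_0$ and $j\notin T_0$, we have $a_j(T)=\sum_{i\in T_0}a_{ji}a_i(T)$. Hence

$$\|a_j(T)\|_1\le\rho\max\Big\{1,\ \max_{i\in T_0\setminus T}\|a_i(T)\|_1\Big\}.$$

If the left side exceeds $\rho$, some relevant feature has a strictly larger norm. So Step 2′ also adds only relevant features, and the procedure stops if it reaches $T_0$.

It remains to bound the probability of stopping at some $T\subsetneq T_0$. At such a set, $|U_j|\le\tau$ and $\|a_j(T)\|_1\le\rho$ for all $j\notin T$. Let $\lambda=\tau/(1-\rho)$. Let $\widehat\gamma$, with support $\mathcal A$, be the unique minimizer of

$$\|Y-\boldsymbol X(T_0)\gamma\|^2/(2n)+\lambda\|\gamma\|_1.\tag{11}$$

The minimizer of (11) among vectors supported in $T$ has residual $r_T+\lambda\boldsymbol X(T)\Sigma_{TT}^{-1}z$, with $\|z\|_\infty\le1$. For $j\in T_0\setminus T$, the inner product of this residual with $X_j/n$ is $U_j+\lambda a_j(T)^{\mathrm T}z$. Its absolute value is at most $\tau+\lambda\rho=\lambda$. By the Karush–Kuhn–Tucker conditions, the restricted minimizer is $\widehat\gamma$.

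Thus $\mathcal A\subset T$, and each $i\in T_0\setminus T$ satisfies

$$d_i(\mathcal A)^2\ge d_i(T)^2\ge1-\rho^2.\tag{12}$$

The event $d_i(\mathcal A)^2\ge1-\rho^2$ does not involve $T$. We bound its probability by varying one coefficient, in the spirit of the isolation arguments of [18].

Fix $i\in T_0$, the noise and the other coefficients, and let $\beta_i=t$. The function

$$\phi(t)=X_i^{\mathrm T}\{Y-\boldsymbol X(T_0)\widehat\gamma\}/n$$

is continuous and takes values in $[-\lambda,\lambda]$. Each sign pattern of $\widehat\gamma$ holds on an interval of $t$. On that interval, the residual is a constant plus the projection of $Y$ orthogonal to $\boldsymbol X(\mathcal A)$, so $\phi'(t)=d_i(\mathcal A)^2$. Consequently

$$\int_{\mathbb R} d_i(\mathcal A(t))^2\,dt\le2\lambda.$$

The event in (12) therefore has probability at most $2L\lambda/(1-\rho^2)\le4L\delta_n/(1-\rho)^4$. Summing over $i\in T_0$ finishes the proof. ∎

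The density assumption allows arbitrary coefficients with small independent perturbations. The check uses $\rho$ to steer the path, whereas the ISLasso path in Theorem 3.4 uses no such knowledge.

## 4 Worst-Case Study

We examine four correlation structures. In Sections 4.1–4.3, $p\ge n$, the sample size $n$ exceeds a constant, and C4 holds. Under C1 and C2, let $\mathcal R_q$ be the supremum of $P(T_{s_0}\ne T_0)$ over all $(\Sigma,T_0)$ satisfying C3, for a fixed $s\ge2$.

### 4.1 Weakly Correlated Features

**Theorem 4.1** (i) *Under C1 and C2, every estimator of $T_0$ has error probability at least $c\min(1,\delta_n)$ for some $(\Sigma,T_0)$ satisfying C3.*

(ii) *Under C5, let $\rho>0$, let $\delta_n\le c_\rho$ be sufficiently small, and let $s$ be arbitrary. There is a design on which every estimator has error probability at least $c\min(1,s\delta_n)$ for some $T_0$ satisfying C3. Here $c$ is absolute.*

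*Proof* Suppose $N$ equiprobable laws each have Kullback–Leibler divergence at most $K$ from a common law. Fano's inequality bounds the error of any test below by $1-(K+\ln2)/\ln N$.

(i) Take $\Sigma=I$ and a uniformly chosen singleton $T_0$, and reveal its coefficient $v$. The divergence from the model $\beta=0$ is at most $Cnv^2$. So the error is at least $1/2$ when $|v|\le c\min(1,\delta_n)$, and this event has probability $c\min(1,\delta_n)$.

(ii) Put $s'=\min(s,\lfloor1/\delta_n\rfloor)\le\sqrt n$. Split the columns into $s'$ blocks, each of size at least $\sqrt p/2$. Place the blocks in mutually orthogonal subspaces of dimension $\lfloor n/s'\rfloor\ge\ln p/(2\delta_n)$. For small $c_\rho$, Hoeffding's inequality for random sign vectors shows that all correlations within blocks can be made at most $\rho$ in absolute value.

Choose one relevant feature uniformly from each block, so that C3 holds. The blocks are independent problems, and each has Bayes error at least $c\delta_n$ by the argument for (i). The overall Bayes error is at least $1-(1-c\delta_n)^{s'}$, which gives the claim. ∎

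### 4.2 Two Nearly Equal Relevant Features

**Theorem 4.2** *For $0\le q<2$ and every $\rho$, $\ \mathcal R_q\ge c\min\{1,\delta_nn^{1-q/2}\}$.*

*Proof* Let $X_1,E,X_3,\dots,X_p$ be independent standard Gaussian vectors. Put

$$X_2=\sqrt{1-d^2}\,X_1+dE,\qquad d=K/\sqrt n,\qquad T_0=\{1,2\},$$

where $K$ is a large constant chosen below. Condition C3 holds for every $\rho$. The path fails whenever

$$\eta_q(\emptyset,1)>\eta_q(\emptyset,2)\quad\text{and}\quad\eta_q(\{1\},2)<\max_{j\ge3}\eta_q(\{1\},j).\tag{13}$$

Discarding irrelevant columns only shrinks this event, so we may assume $\ln p\le n$.

Restrict to $\beta_1\in[1/2,1]$ and $\beta_2\in[0,1/K]$, an event of constant probability. The linear predictor is $\beta_*X_1+\alpha E$, with $\beta_*\in[1/2,2]$ and $0\le\alpha\le n^{-1/2}$. Let $Q$ be the law obtained by replacing $\alpha$ by zero.

Take $T=\{1\}$, and decompose $E=E^\perp+\zeta u$ as in Lemma 3.3. Under $Q$, given $(X_1,Y,E^\perp)$, the variable $\zeta$ is standard normal. On $G_T$, (4) gives $u^{\mathrm T}W_Tu\le C$.

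Replace $E$ by $E(z)=E^\perp+zu$ with $|z|\le1$, which changes it by $O_Q(1)$ in norm. The following three estimates are uniform in $z$ and $\beta$, and their $O_Q$ bounds do not depend on $K$.

First, $E(z)^{\mathrm T}(Y-\mu(0)\mathbf 1)$, $E(z)^{\mathrm T}X_1$ and $\|E(z)\|^2-\|X_1\|^2$ are all $O_Q(\sqrt n)$. Also $X_1^{\mathrm T}(Y-\mu(0)\mathbf 1)/n\ge c$ with probability tending to one. Hence

$$\frac{\eta_q(\emptyset,2)}{\eta_q(\emptyset,1)}=\sqrt{1-d^2}+O_Q(d/\sqrt n)\le1-\frac{d^2}2+O_Q(d^2/K).$$

Second, the replacement changes $J_2^{1/2}$ by at most $|z-\zeta|(u^{\mathrm T}W_Tu/n)^{1/2}=o_Q(1)$. By (6), $J_2\ge c$ with probability tending to one.

Third, (7) gives

$$\ln\frac{dP}{dQ}=\alpha\{Y-\mu(\beta_*X_1)\}^{\mathrm T}E(z)-\sum_kD\big(\beta_*x_{k1},\,\beta_*x_{k1}+\alpha E_k(z)\big)=O_Q(1).$$

For large $K$, these estimates give an event $H\subset G_T$ determined by $(X_1,Y,E^\perp)$, with $Q(H)\ge1/2$. On $H\cap\{|\zeta|\le1\}$, the first part of (13) holds, $dP/dQ\ge c$, and

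$$\eta_q(\{1\},2)\le Cd^{1-q}|\zeta|/\sqrt n.$$

Given $(X_1,Y,E)$, the variables $u^{\mathrm T}X_j$, $j\ge3$, are independent standard normal. The largest absolute value is of order $\sqrt{\ln p}\le\sqrt n$ with high probability. The part of the corresponding column orthogonal to $u$ is still standard Gaussian on $u^\perp$. By (4), with probability at least $1/2$ that column has $|U_j|\ge c\delta_n$ and $I_j\le C$, so its index is at least $c\delta_n$.

Thus (13) has conditional probability at least $1/2$ on

$$H\cap\big\{|\zeta|\le c\min(1,\,d^{q-1}\sqrt{\ln p})\big\}.$$

This event has probability at least $c\min\{1,\delta_nn^{1-q/2}\}$ under $Q$, and hence under $P$. ∎

Such a pair also defeats the Lasso and best subset selection. Under C5 with $p=n$, divide all vectors by $\sqrt n$. Take the relevant columns $\sqrt{1-d^2}\,v\pm de$, where $v$, $e$ and the other columns are orthonormal, and let $d\to0$.

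In the limit, $e$ explains only noise. So the best subset of size two is correct with limiting probability at most $1/(p-1)$.

A Lasso solution with support $\{1,2\}$ needs $\lambda\ge|\langle X_3,Y\rangle|$. Opposite signs force $\lambda\le d\|Y\|$. Equal signs force $|\langle e,Y\rangle|\le Cd\|Y\|$. Hence the probability that any $\lambda$ selects $T_0$ tends to zero.

### 4.3 An Irrelevant Feature Between Two Relevant Ones

**Theorem 4.3** *If $q>2$ and $\rho>\rho_q$, then $\mathcal R_q\ge1/8-o(1)$ as $n\to\infty$, uniformly in $p$.*

*Proof* Let $u_*$ attain the minimum in (2). Put $c_2=f(u_*)/f(u_0)$ and $c_1=u_*-c_2u_0$. These numbers are positive, and $c_1+c_2=\rho_q$.

Let $T_0=\{1,2\}$, with correlation $u_0$ between the two features. With $\lambda=\rho/\rho_q>1$, put $X_3=\lambda(c_1X_1+c_2X_2)+Z$, where independent Gaussian noise $Z$ brings the variance to one. Take the remaining features independent. Then C3 holds.

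Suppose $\beta_1>\beta_2>0$, which has probability $1/8$. By Lemma 3.2, feature 1 beats feature 2 at the first step with probability tending to one. The correlation of features 1 and 3 is $\lambda u_*$, so the same lemma gives

$$\frac{\eta_q(\{1\},3)}{\eta_q(\{1\},2)}\ \xrightarrow{P}\ \frac{\lambda c_2f(u_0)}{f(\lambda u_*)}=\frac{\lambda f(u_*)}{f(\lambda u_*)}>1.$$

These two comparisons involve only three columns, and together they force $T_2\ne T_0$. ∎

Theorems 3.4 and 4.1–4.3 prove (1) and the other entries of Table 1.

**Table 1** Exact order of the worst-case error for bounded sparsity

| Exponent | Procedure | Order of $\mathcal R_q$ |
|---|---|---|
| $0\le q\le1$ | sequential lasso, forward regression by score test | $1$ |
| $1<q<2$ | | $\min(1,\delta_nn^{1-q/2})$ |
| $q=2$ | ISLasso | $\min(1,\delta_n)$, minimax |
| $q>2$, $\rho<\rho_q$ | | $\min(1,\delta_n)$, minimax |
| $q>2$, $\rho>\rho_q$ | | $1$ |

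### 4.4 Many Relevant Features Near a Small Subspace

Theorems 3.5 and 4.1(ii) show that the checked procedure has the minimax rate $\min(1,s\delta_n)$. We now show that ISLasso cannot do without the check when $s$ grows.

**Theorem 4.4** *Let $s$ exceed an absolute constant, and let $n\ge2s$ and $p>s$. There is a design satisfying C5 and C3, with $\rho=0$ and $s_0=s$, on which the unchecked path with $q=2$ satisfies*

$$P(T_s=T_0)\le C\sqrt n\,e^{-c\ln^2s}$$

*for every $\beta(T_0)\in[-1,1]^s$. The constants are absolute.*

*Proof* Let $k=\lfloor s^{1/4}\rfloor$. Draw $v_1,\dots,v_s$ independently and uniformly from the unit sphere in $\mathbb R^k$. Almost surely, any $k$ of them are linearly independent.

For $|T|<k$, let $\Pi_T$ project on the orthogonal complement of $\{v_i:i\in T\}$, which has dimension $m=k-|T|$. Call $i\notin T$ *short* for $T$ if $\|\Pi_Tv_i\|^2<m/(2k)$. We claim that the following hold with probability tending to one.

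(a) For every orthogonal projection $\Pi$ of rank $m\ge k^{2/3}$ and every unit vector $r$, some $i$ has $k\langle v_i,r\rangle^2\ge\ln k$ and $\|\Pi v_i\|^2\le2m/k$.

(b) In every sequence of $N=\lfloor k-k^{2/3}\rfloor$ distinct indices, fewer than $\sqrt k$ are short for the set of their predecessors.

For uniform $v$, the value $\|\Pi v\|^2$ lies outside $[m/(2k),2m/k]$ with probability at most $2e^{-cm}$ [19]. Also $P(k\langle v,r\rangle^2\ge\ln k)=k^{-1/2+o(1)}$. So each region in (a) has measure at least $1/k$.

These regions are defined by two quadratic inequalities and have VC dimension $O(k^2)$. By the $\epsilon$-net theorem [20], a sample of size at least $Ck^3\ln k$ meets all of them with probability tending to one. This proves (a).

For (b), fix a sequence and $\lceil\sqrt k\rceil$ positions in it. By successive conditioning, all these positions are short with probability at most $e^{-ck^{7/6}}$. There are at most $(2s)^k$ choices, so (b) follows. Fix vectors satisfying (a) and (b).

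For $z\in\mathbb R^k$ with $\|z\|\le2s$, put

$$\chi_i(T)=|\langle v_i,\Pi_Tz\rangle|/\|\Pi_Tv_i\|^2.$$

Consider $N$ steps, each choosing an index with at least half the largest value of $\chi$. By (a), the chosen value is at least $\|\Pi_Tz\|\sqrt{k\ln k}/(4m)$. A step choosing $i$ reduces $\|\Pi_Tz\|^2$ by $\chi_i^2\|\Pi_Tv_i\|^2$. If $i$ is not short, this is at least a fraction $\ln k/(32m)$.

By (b), the sum of $1/m$ over the steps that are not short and have $m\ge3k^{2/3}$ is at least $(\ln k)/4$. After these steps, $\|\Pi_Tz\|\le2se^{-\ln^2k/256}$. By (b) again, some later step is not short. At that step,

$$\chi_i\le\frac{\|\Pi_Tz\|}{\|\Pi_Tv_i\|}\le\iota:=2s\sqrt k\,e^{-\ln^2k/256}\le e^{-c\ln^2s}.\tag{14}$$

Now embed $\mathbb R^k$ in $\mathbb R^n$, and take orthonormal $f_1,\dots,f_s$ orthogonal to it. Let the relevant columns be $\sqrt n(\sqrt{1-\omega^2}\,v_i+\omega f_i)$, and take the irrelevant columns orthogonal to them.

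Let $z$ be the $\mathbb R^k$ component of $Y/\sqrt n$. As $\omega\to0$, $\eta_2(T,i)\to\chi_i(T)$ uniformly over $T\subset T_0$ with $|T|<k$, over $i\in T_0\setminus T$, and over $\|Y\|\le2s\sqrt n$. Fix $\omega>0$ so that the difference is at most $\iota/2$.

Suppose that $\|Y\|\le2s\sqrt n$, and that the first $N$ selections are all relevant with $\eta_2>2\iota$. Each then has $\chi_i>\iota$ and at least half the largest value of $\chi$. This contradicts (14).

So on a correct path, some winning index is at most $2\iota$. A fixed irrelevant column has index $|X_j^{\mathrm T}\varepsilon|/n$ at every $T\subset T_0$, and this is at most $2\iota$ with probability at most $2\iota\sqrt n$. Finally, $P(\|Y\|>2s\sqrt n)\le e^{-n}$. Adding the two probabilities proves the theorem. ∎

## 5 Summary and Conclusions

The division by the information in [1] makes ISLasso an essentially different procedure from the sequential lasso. With a smaller exponent, nearly collinear relevant features lose to noise too often. With a larger one, the concavity behind the irrepresentable condition is lost. For bounded sparsity, only $q=2$ is minimax for every $\rho<1$, in linear, logistic and Poisson regression alike. The gain relies on C3, under which a near copy of a relevant feature must itself be relevant.

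Our results for growing sparsity are limited to the linear model. There, the unchecked path can fail when $s$ is a power of $n$, while the checked procedure attains the minimax rate however collinear the relevant features are. We have not treated growing sparsity in other GLMs, or the boundary case $\rho=\rho_q$ for $q>2$.

## References

[1] Zhang J, Wang H, Zhang R, and Zhang J, Sequential feature screening for generalized linear models with sparse ultra-high dimensional data, *Journal of Systems Science and Complexity*, 2020, **33**: 510–526.

[2] Luo S and Chen Z, Sequential Lasso cum EBIC for feature selection with ultra-high dimensional feature space, *Journal of the American Statistical Association*, 2014, **109**: 1229–1240.

[3] Wang H, Forward regression for ultra-high dimensional variable screening, *Journal of the American Statistical Association*, 2009, **104**: 1512–1524.

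[4] Tropp J A, Greed is good: Algorithmic results for sparse approximation, *IEEE Transactions on Information Theory*, 2004, **50**: 2231–2242.

[5] Soussen C, Gribonval R, Idier J, and Herzet C, Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares, *IEEE Transactions on Information Theory*, 2013, **59**: 3158–3174.

[6] Zhang T, On the consistency of feature selection using greedy least squares regression, *Journal of Machine Learning Research*, 2009, **10**: 555–568.

[7] Joseph A, Variable selection in high dimensions with random designs and orthogonal matching pursuit, *Journal of Machine Learning Research*, 2013, **14**: 1771–1800.

[8] Zhao P and Yu B, On model selection consistency of Lasso, *Journal of Machine Learning Research*, 2006, **7**: 2541–2563.

[9] Wainwright M J, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory*, 2009, **55**: 2183–2202.

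[10] Cho H and Fryzlewicz P, High dimensional variable selection via tilting, *Journal of the Royal Statistical Society, Series B*, 2012, **74**: 593–622.

[11] Barut E, Fan J, and Verhasselt A, Conditional sure independence screening, *Journal of the American Statistical Association*, 2016, **111**: 1266–1277.

[12] Jia J and Yu B, On model selection consistency of the elastic net when $p\gg n$, *Statistica Sinica*, 2010, **20**: 595–611.

[13] Bühlmann P, Rütimann P, van de Geer S, and Zhang C H, Correlated variables in regression: Clustering and sparse estimation, *Journal of Statistical Planning and Inference*, 2013, **143**: 1835–1858.

[14] Giryes R and Needell D, Greedy signal space methods for incoherence and beyond, *Applied and Computational Harmonic Analysis*, 2015, **39**: 1–20.

[15] Candès E J and Plan Y, Near-ideal model selection by $\ell_1$ minimization, *The Annals of Statistics*, 2009, **37**: 2145–2177.

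[16] Bühlmann P, Kalisch M, and Maathuis M H, Variable selection in high-dimensional linear models: Partially faithful distributions and the PC-simple algorithm, *Biometrika*, 2010, **97**: 261–278.

[17] van der Vaart A W and Wellner J A, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[18] Beier R and Vöcking B, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing*, 2006, **35**: 855–881.

[19] Dasgupta S and Gupta A, An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures and Algorithms*, 2003, **22**: 60–65.

[20] Haussler D and Welzl E, $\epsilon$-nets and simplex range queries, *Discrete and Computational Geometry*, 1987, **2**: 127–151.
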